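\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\mba{\mathbf{a}}
\def\mbb{\mathbf{b}}
\def\mbe{\mathbf{e}}
\def\mbu{\mathbf{u}}
\def\mbx{\mathbf{x}}
\def\mbz{\mathbf{z}}
\def\mbA{\mathbf{A}}
\def\mbI{\mathbf{I}}
\def\mbU{\mathbf{U}}
\def\mbV{\mathbf{V}}
\def\mbX{\mathbf{X}}
\def\mbZ{\mathbf{Z}}
\def\bSigma{\boldsymbol{\Sigma}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of an Unknown Norm in Dithered One-Bit Low-Rank Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many non-adaptive one-bit samples are needed to recover every
$n_1\times n_2$ matrix of rank at most $r$ and Frobenius norm in $[1,D]$ to
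relative error $\delta$, where $D\geq32$ and $\delta\leq1/4$. Let
$d=r\max\{n_1,n_2\}$. For Gaussian sensing matrices, with the best thresholds
chosen independently of them, the answer is $\Theta(d\log(D)/\delta)$. For
arbitrary sensing matrices and thresholds, we prove the same lower bound up to a
factor $O(\log(2d))$, and up to a constant when any one of $d$, $D$ and $1/\delta$
is bounded. The lower bounds hold even if the direction of the matrix is revealed
and only its norm is sought. In contrast, $\Theta((d+\log D)/\delta)$ samples are
necessary and sufficient to recover a fixed matrix with probability $0.9$. The
main tool is a plank theorem for spherical shells in which widths are measured
multiplicatively.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In \emph{one-bit low-rank matrix sensing}, linear measurements of a low-rank
matrix $\mbX$ are passed through comparators and only the signs are stored. If all
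thresholds are zero, the signs depend only on the direction of $\mbX$. Nonzero
thresholds, or dithers, make them depend on the magnitude as well \cite{knudson}.
How much they reveal depends on whether the thresholds match the scale of the
signal, which is often unknown when the sensor is built.

This issue is raised by Yeganegi, Eamaz and Soltanalian \cite{yeganegi}, whose
model compares each measurement with several thresholds. They object that the
algorithms of Foucart and Lynch \cite{foucartlynch} need an upper bound on
$\fro{\mbX}$, although dithering is supposed to deliver the magnitude without side
information. Their own algorithm takes no such bound as input. Their uniform
guarantee \cite[Proposition~1]{yeganegi}, however, which gives error $O(\delta)$
from $O(\delta^{-4}r(n_1+n_2))$ Gaussian samples, assumes $\fro{\mbX}\leq1$. We ask
how far such a guarantee can be freed from knowledge of the scale. Suppose it is
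known only that $1\leq\fro{\mbX}\leq D$. How many one-bit samples $N$ are needed for
relative error $\delta$?

Write $d=r\max\{n_1,n_2\}$. When the scale is known, the problem is well
understood. Counting the cells of a hyperplane arrangement gives
$N=\Omega(d/\delta)$ \cite{jacques,foucartjacques,chenyuan}, and projected gradient
descent attains this rate up to logarithms \cite{chenyuan}. Lower bounds with a
larger power of $1/\delta$ were recently proved for approximately sparse signals
under sub-Gaussian designs \cite{chenmazumdar}. For vectors whose norm lies in a
given interval, Knudson, Saab and Ward \cite{knudson} give norm estimators whose
sample sizes are polynomial in the ratio of the endpoints. The dynamic range
studied in \cite{bansal} is a different quantity, namely the ratio between the
nonzero entries of one vector. Adaptive thresholds \cite{baraniuk} are outside our
scope.

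Cell counting says little about $D$. Widening the range multiplies the number of
signals to be distinguished by about $\log D$, while $N$ hyperplanes can create
roughly $(N/d)^d$ cells. Looking at a single ray gives $N=\Omega(\log(D)/\delta)$.
We know of no earlier lower bound beyond the resulting sum $(d+\log D)/\delta$. It
is also plausible that the sum is correct, since zero thresholds find the direction
at all scales at once, and only one scalar then remains to be found.

In this paper, we show that the sum is correct for a fixed signal, but that
uniform reconstruction essentially requires the \emph{product}. Let $D\geq32$ and
$\delta\leq1/4$. Theorem~\ref{thm:any} shows that every non-adaptive design needs
\begin{equation}
\label{eq:intro}
N\geq c\,d\,\max\left\{\frac{\log D}{\delta\log(2d)},\ \frac1\delta,\ \log D\right\}.
\end{equation}
For the Gaussian sensing matrices of \cite{yeganegi} and any thresholds independent
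of them, Theorem~\ref{thm:gauss} improves this to $N\geq c\,d\log(D)/\delta$. Both
bounds apply to a decoder that is given $\mbX/\fro{\mbX}$ and has only to estimate
$\fro{\mbX}$. Using a separate uniform quantizer for each scale recovers the whole
matrix from $O(d\log(D)/\delta)$ samples. Thus, up to the factor $\log(2d)$, the
norm alone costs as much as the whole matrix, and nothing is saved by sharing
samples between scales. We do not know whether this factor can be removed for
arbitrary designs.

The bound \eqref{eq:intro} is a statement about covering a spherical shell by
planks. Earlier work on covering annuli \cite{bezdek,bakaev} bounds the total
Euclidean width of the planks. Here the relevant width is the ratio of the
distances from the origin to the two faces of a plank. We combine Bang's extremal
argument \cite{bang} with an ellipsoid fitted to the planks. Adapting the Euclidean
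structure before using Bang's argument is in the spirit of Ball \cite{ball}, and
our determinant maximization is a variant of those of Lewis \cite{lewis} and
Forster \cite{forster}. The Gaussian case uses the second moment method, as in the
study of symmetric perceptrons \cite{aubin}.

Section~\ref{sec2} sets up the model and the covering problem. Section~\ref{sec3}
proves the lower bounds, followed by the uniform and nonuniform upper bounds.
Section~\ref{sec4} treats the Gaussian dithers of \cite{yeganegi} as an example, and
Section~\ref{sec5} summarizes.

\underline{\emph{Notation:}}
Vectors and matrices are set in bold. For matrices,
$\ip{\mbA}{\mbX}=\operatorname{Tr}(\mbA^{\top}\mbX)$, and $\fro{\cdot}$ is the
associated norm. We write $[n]=\{1,\ldots,n\}$ and $(x)^+=\max\{x,0\}$, and put
$\operatorname{sgn}(0)=1$. The closed Euclidean ball of radius $\rho$ about the
origin is $\mathcal{B}_\rho$. The letter $\xi$ denotes a standard normal variable.
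Logarithms are natural unless a base is shown. The positive constants $c$ and $C$
are absolute and may change between occurrences. Throughout,
$1\leq r\leq\min\{n_1,n_2\}$ and $d=r\max\{n_1,n_2\}$, so that
$d\leq r(n_1+n_2)\leq2d$.

\section{Problem Formulation}
\label{sec2}
Section~\ref{sec2_1} describes the sampling designs. Section~\ref{sec2_2} introduces
the pairs of signals that obstruct reconstruction, and Section~\ref{sec2_3} relates
them to planks.

\subsection{One-Bit Designs With Multiple Thresholds}
\label{sec2_1}
A \emph{design} consists of sensing matrices
$\mbA_1,\ldots,\mbA_n\in\mathbb{R}^{n_1\times n_2}$ and real thresholds
$\tau_j^{(\ell)}$, $\ell\in[m_j]$, all chosen before any sample is seen. It records
the $N=m_1+\cdots+m_n$ samples
\begin{equation}
\label{eq:samples}
\operatorname{sgn}\left(\ip{\mbA_j}{\mbX}-\tau_j^{(\ell)}\right),\quad j\in[n],\ \ell\in[m_j].
\end{equation}
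The model of \cite{yeganegi}, with $m$ threshold sequences, is the case $m_j=m$. A
random design is called \emph{Gaussian} if the entries of the $\mbA_j$ are
independent standard normal variables and the collection of thresholds is
independent of the matrices. The thresholds may be deterministic or have any joint
distribution. The numbers $n$ and $m_j$ are deterministic.

\subsection{Relative Accuracy and Twins}
\label{sec2_2}
For $0<a<b$, let
\begin{equation}
\mathcal{K}(a,b)=\left\{\mbX\in\mathbb{R}^{n_1\times n_2}\mid
\operatorname{rank}(\mbX)\leq r,\ a\leq\fro{\mbX}\leq b\right\}.
\end{equation}
A decoder knows the design and maps the samples to an estimate $\widehat{\mbX}$. It
is \emph{$\delta$-accurate} at $\mbX$ if
$\fro{\widehat{\mbX}-\mbX}\leq\delta\fro{\mbX}$. A uniform guarantee asks for this
at all signals of a set simultaneously. A nonuniform guarantee asks for it at each
fixed signal, with good probability over the design.

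For $0<\delta\leq1/4$, we call two nonzero matrices $\mbX$ and $(1+4\delta)\mbX$
\emph{$\delta$-twins} if they have the same samples. Since
\begin{equation}
\label{eq:gap}
1+\delta<(1-\delta)(1+4\delta),
\end{equation}
no number approximates both of their norms to relative error $\delta$. Hence no
decoder is uniformly $\delta$-accurate on a set that contains $\delta$-twins. As
twins have the same direction, this remains true if the decoder is told the
direction and is asked only for the norm.

\subsection{From Twins to Planks}
\label{sec2_3}
Assume without loss of generality that $n_1\leq n_2$. The matrices supported on the
first $r$ rows have rank at most $r$, and we identify them isometrically with
$\mathbb{R}^d$. All our twins will be found in this subspace.

Let $\epsilon>0$. A sample with threshold zero never distinguishes $\mbX$ from
$(1+\epsilon)\mbX$. A sample with matrix $\mbA$ and threshold $\tau\neq0$ can
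distinguish them only if
\begin{equation}
\label{eq:cut}
(1+\epsilon)^{-1}\leq\ip{\mbA}{\mbX}/\tau\leq1.
\end{equation}
Number the samples by $i\in[N]$. Let $\mba_i\in\mathbb{R}^d$ represent the
restriction of $\ip{\mbA}{\cdot}/\tau$ for the $i$-th sample, with
$\mba_i=\mathbf{0}$ if $\tau=0$, and put $\epsilon=4\delta\leq1$. If
$\mathcal{K}(1,D)$ contains no $\delta$-twins, then
\begin{equation}
\label{eq:cover}
\left\{\mbx\in\mathbb{R}^d\mid1\leq\|\mbx\|_2\leq D/2\right\}\subset\bigcup_{i=1}^N\mathcal{P}_i,
\qquad
\mathcal{P}_i=\left\{\mbx\mid(1+\epsilon)^{-1}\leq\ip{\mba_i}{\mbx}\leq1\right\}.
\end{equation}

\section{Theoretical Guarantees}
\label{sec3}
Sections~\ref{sec3_1} and~\ref{sec3_2} contain the main results, for arbitrary and
Gaussian designs respectively. Section~\ref{sec3_3} gives the corresponding upper
bound, and Section~\ref{sec3_4} determines the cost of nonuniform reconstruction.

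\subsection{Lower Bound for Arbitrary Designs}
\label{sec3_1}
The vectors $\mba_i$ may have very different lengths and may cluster near
subspaces. Moreover, a plank that passes close to the origin meets every larger
sphere, so it cannot simply be assigned to one scale. The following lemma chooses a
scale and a coordinate system together.

\begin{lemma}
\label{lem:ellipsoid}
Let $\mba_1,\ldots,\mba_N\in\mathbb{R}^d$ and $\mu,D>0$. There is a positive
definite matrix $\bSigma$, with largest eigenvalue $\lambda\leq D^2$, such that
$\mbb_i=\bSigma^{1/2}\mba_i$ and $v_i=\|\mbb_i\|_2^2$ satisfy
\begin{equation}
\label{eq:growth}
\mu\sum_{i:\,v_i\geq1}\frac{\left(\ip{\mbb_i}{\mbz}-1\right)^+}{v_i}
\leq\frac{\|\mbz\|_2^2}{4}+\|\mbz\|_2\quad\text{for all }\mbz\in\mathbb{R}^d,
\end{equation}
and such that
\begin{equation}
\label{eq:size}
\mu N(3+2\log d)\geq d\left(\log\frac{D^2}{\lambda}-1\right),
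\qquad
\mu N\geq d\left(1-\frac{\lambda}{D^2}\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define the continuous function
\begin{equation}
h(v)=\begin{cases}
1, & 0\leq v\leq1,\\
v^{-1}, & 1\leq v\leq d^2,\\
d\,v^{-3/2}, & v\geq d^2,
\end{cases}
\end{equation}
and let $G$ be its primitive with $G(0)=0$. Then $0\leq G\leq3+2\log d$ and
$vh(v)\leq1$. On positive definite matrices, consider
\begin{equation}
F(\bSigma)=\log\det\bSigma-D^{-2}\operatorname{Tr}(\bSigma)
-\mu\sum_{i=1}^NG\left(\mba_i^{\top}\bSigma\mba_i\right).
\end{equation}
Since $G$ is bounded, $F$ tends to $-\infty$ when an eigenvalue tends to $0$ or to
$\infty$. It therefore has a maximizer $\bSigma$. Setting the gradient to zero and
multiplying by $\bSigma^{1/2}$ on both sides gives
\begin{equation}
\label{eq:stationary}
\mbI=D^{-2}\bSigma+\mu\sum_{i=1}^Nh(v_i)\mbb_i\mbb_i^{\top}.
\end{equation}
In particular, $\lambda\leq D^2$. The first inequality in \eqref{eq:size} follows
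from
\begin{equation}
d\log\lambda\geq\log\det\bSigma\geq F(\bSigma)\geq F(D^2\mbI)
\geq d\log D^2-d-\mu N(3+2\log d).
\end{equation}
The trace of \eqref{eq:stationary} is
\begin{equation}
\label{eq:trace}
d=D^{-2}\operatorname{Tr}(\bSigma)+\mu\sum_{i=1}^Nv_ih(v_i).
\end{equation}
Its right side is at most $d\lambda/D^2+\mu N$, which gives the second inequality.

By \eqref{eq:stationary} and \eqref{eq:trace}, respectively,
\begin{equation}
\mu\sum_{i:\,1\leq v_i\leq d^2}\frac{\ip{\mbb_i}{\mbz}^2}{v_i}\leq\|\mbz\|_2^2,
\qquad
\mu\sum_{i:\,v_i>d^2}v_i^{-1/2}\leq1.
\end{equation}
To obtain \eqref{eq:growth}, use $(s-1)^+\leq s^2/4$ for the first group of indices
and $(\ip{\mbb_i}{\mbz}-1)^+\leq\sqrt{v_i}\,\|\mbz\|_2$ for the second.
\end{IEEEproof}

The next lemma is a form of Bang's lemma \cite{bang}. We include its short proof.

\begin{lemma}
\label{lem:bang}
Let $\mbz_0\in\mathbb{R}^d$, and let $\mbb_i\in\mathbb{R}^d$ and $w_i>0$ for $i$ in
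a finite set $\mathcal{I}$. The function
\begin{equation}
\Psi(\mbu)=\|\mbu-\mbz_0\|_2^2-\sum_{i\in\mathcal{I}}w_i\left(\ip{\mbb_i}{\mbu}-1\right)^+
\end{equation}
has a global minimizer $\mbz$, and
$|\ip{\mbb_i}{\mbz}-1|\geq w_i\|\mbb_i\|_2^2/4$ for all $i\in\mathcal{I}$.
\end{lemma}
\begin{IEEEproof}
The sum grows at most linearly, so a minimizer $\mbz$ exists. For
$\sigma\in\{0,1\}^{\mathcal{I}}$, the quadratic
$Q_\sigma(\mbu)=\|\mbu-\mbz_0\|_2^2-\sum_i\sigma_iw_i(\ip{\mbb_i}{\mbu}-1)$ is
everywhere at least $\Psi(\mbu)$. Choose $\sigma_i=1$ exactly when
$\ip{\mbb_i}{\mbz}>1$. Then $Q_\sigma(\mbz)=\Psi(\mbz)$, so $\mbz$ minimizes
$Q_\sigma$ and $Q_\sigma(\mbu)=\Psi(\mbz)+\|\mbu-\mbz\|_2^2$. Let $\sigma'$ differ
from $\sigma$ only at $i$, and take $\mbu=\mbz+(1-2\sigma_i)w_i\mbb_i/2$. We get
\begin{equation}
\Psi(\mbz)\leq Q_{\sigma'}(\mbu)
=\Psi(\mbz)+w_i\left|\ip{\mbb_i}{\mbz}-1\right|-w_i^2\|\mbb_i\|_2^2/4,
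\end{equation}
which is the claim.
\end{IEEEproof}

\begin{theorem}[\textit{Arbitrary Designs}]
\label{thm:any}
Let $D\geq32$, $0<\delta\leq1/4$ and $\epsilon=4\delta$. Every covering of the form
\eqref{eq:cover} satisfies
\begin{equation}
\label{eq:main}
N\geq\max\left\{\frac{d\log D}{864\,\delta\,(3+2\log d)},\
\frac{d}{500\,\delta},\ \frac{d\log D}{2}\right\}.
\end{equation}
Consequently, every design with fewer samples has $\delta$-twins in
$\mathcal{K}(1,D)$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:ellipsoid} with $\mu=108\epsilon=432\delta$, and let $\mbe$ be
a unit eigenvector of $\bSigma$ for $\lambda$. Let $\mbz$ be given by
Lemma~\ref{lem:bang} with
\begin{equation}
\mbz_0=\mbe/4,\qquad\mathcal{I}=\{i\mid v_i\geq1\},\qquad w_i=4\epsilon/v_i.
\end{equation}
We first show that $\rho=\|\mbz-\mbz_0\|_2$ is less than $1/8$. Since
$\Psi(\mbz)\leq\Psi(\mbz_0)\leq0$, the bound \eqref{eq:growth} gives
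\begin{equation}
\label{eq:confine}
27\rho^2\leq\|\mbz\|_2^2/4+\|\mbz\|_2.
\end{equation}
If $\rho\geq1/8$, then $\|\mbz\|_2\leq\rho+1/4\leq3\rho\leq24\rho^2$. The right side
of \eqref{eq:confine} would then be at most $(9/4+24)\rho^2<27\rho^2$. Hence
$\rho<1/8$, and so $\|\mbz\|_2<3/8$ and $\ip{\mbz}{\mbe}>1/8$.

Put $\mbx=\bSigma^{1/2}\mbz$, so that $\ip{\mba_i}{\mbx}=\ip{\mbb_i}{\mbz}$. For
$i\in\mathcal{I}$, Lemma~\ref{lem:bang} gives
$|\ip{\mba_i}{\mbx}-1|\geq\epsilon>1-(1+\epsilon)^{-1}$. For $i\notin\mathcal{I}$, we
have $|\ip{\mba_i}{\mbx}|<3/8<(1+\epsilon)^{-1}$. Thus $\mbx$ lies in no plank. As
$\|\mbx\|_2\leq\sqrt{\lambda}\,\|\mbz\|_2<D/2$, the covering \eqref{eq:cover} forces
\begin{equation}
1>\|\mbx\|_2\geq\ip{\mbx}{\mbe}=\sqrt{\lambda}\,\ip{\mbz}{\mbe}>\sqrt{\lambda}/8.
\end{equation}
Therefore $\lambda<64$. For $D\geq32$, we have $\log(D^2/64)-1\geq\frac12\log D$ and
$1-64/D^2\geq15/16$. Substituting in \eqref{eq:size} proves the first two bounds in
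\eqref{eq:main}.

For the third bound, we use a pigeonhole argument of the kind familiar from the
geometry of numbers. Let $\theta_1,\ldots,\theta_N$ be independent and uniform on
$[0,3/2)$, and define
\begin{equation}
\mathcal{S}=\left\{\mbx\in\mathcal{B}_{D/4}\mid
\ip{\mba_i}{\mbx}\in\theta_i+[0,\tfrac12)+\tfrac32\mathbb{Z}\ \text{ for all }i\in[N]\right\}.
\end{equation}
Each point of the ball lies in $\mathcal{S}$ with probability $3^{-N}$. We may
therefore fix the $\theta_i$ so that
$\operatorname{vol}(\mathcal{S})\geq3^{-N}\operatorname{vol}(\mathcal{B}_{D/4})$. If
$\mbx,\mbx'\in\mathcal{S}$, then $\ip{\mba_i}{\mbx-\mbx'}$ belongs to
$(-\frac12,\frac12)+\frac32\mathbb{Z}$, which is disjoint from $[\frac12,1]$. So
$\mbx-\mbx'$ lies in no plank. Its norm is at most $D/2$, and hence less than $1$ by
\eqref{eq:cover}. By the isodiametric inequality, a set of diameter at most $1$ has
volume at most $\operatorname{vol}(\mathcal{B}_{1/2})$. It follows that
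$3^N\geq(D/2)^d$, which implies $N\geq\frac12d\log D$.
\end{IEEEproof}

Note that the right side of \eqref{eq:main} has order $d\log(D)/\delta$ as soon as
one of $d$, $D$ and $1/\delta$ is bounded. Its second term has the order of the
cell-counting bound, but the conclusion is stronger, because the two signals that
share their samples are proportional.

\subsection{Sharp Lower Bound for Gaussian Designs}
\label{sec3_2}
For Gaussian designs, twins can be found at a prescribed norm. This removes the
logarithmic loss and also allows the accuracy to vary with the scale. For fixed
thresholds and $R,\epsilon>0$, define
\begin{equation}
\label{eq:load}
L(R,\epsilon)=\sum_{j,\ell}\Pr\left\{(1+\epsilon)^{-1}|\tau_j^{(\ell)}|
\leq R|\xi|\leq|\tau_j^{(\ell)}|\right\}.
\end{equation}

\begin{lemma}
\label{lem:second}
Consider a Gaussian design with deterministic thresholds, and let $R,\epsilon>0$.
With probability at least $1-8L(R,\epsilon)/d$, there is a matrix $\mbX$ of rank at
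most $r$ and norm $\fro{\mbX}=R$ that has the same samples as $(1+\epsilon)\mbX$.
\end{lemma}
\begin{IEEEproof}
Write $L=L(R,\epsilon)$. We may assume that $L\leq d/8$. Let $\mathcal{F}_j$ be the
set of $s\in\mathbb{R}$ such that $(1+\epsilon)^{-1}|\tau|\leq R|s|\leq|\tau|$ for
some nonzero threshold $\tau$ of $\mbA_j$. This set is symmetric and does not
contain $0$. By \eqref{eq:cut}, it suffices to find a unit vector
$\mbu\in\mathbb{R}^d$ with $\ip{\mbA_j}{\mbu}\notin\mathcal{F}_j$ for all $j$.

The probabilities $p_j=\Pr\{\xi\in\mathcal{F}_j\}$ sum to at most $L$. Hence
$\mathcal{J}=\{j\mid p_j>1/2\}$ has at most $2L\leq d/4$ elements. Condition on
$\{\mbA_j\}_{j\in\mathcal{J}}$, and choose a subspace of $\mathbb{R}^d$ of dimension
$d'=d-|\mathcal{J}|\geq3d/4$ that is orthogonal to these matrices. On this subspace,
the conditions for $j\in\mathcal{J}$ hold automatically. Let $Z$ be the normalized
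measure of the set of its unit vectors that satisfy the remaining conditions. Then
$\mathbb{E}Z=\prod_{j\notin\mathcal{J}}(1-p_j)>0$.

Fix $j\notin\mathcal{J}$ and unit vectors $\mbu,\mbu'$ with
$\ip{\mbu}{\mbu'}=\gamma$. Let $f_0,f_1,\ldots$ be the coefficients of the indicator
of $\mathbb{R}\setminus\mathcal{F}_j$ in the orthonormal Hermite basis. The odd
coefficients vanish by symmetry, $f_0=1-p_j$, and $\sum_{k\geq1}f_k^2=p_j(1-p_j)$.
By Mehler's formula,
\begin{equation}
\begin{aligned}
\Pr\left\{\ip{\mbA_j}{\mbu}\notin\mathcal{F}_j,\ \ip{\mbA_j}{\mbu'}\notin\mathcal{F}_j\right\}
=\sum_{k\geq0}f_k^2\gamma^k
&\leq(1-p_j)^2+p_j(1-p_j)\gamma^2\\
&\leq(1-p_j)^2e^{2p_j\gamma^2}.
\end{aligned}
\end{equation}
Now let $\mbu,\mbu'$ be independent and uniform on the unit sphere of the subspace.
For $k\geq1$,
\begin{equation}
\mathbb{E}\gamma^{2k}=\frac{(2k-1)!!}{d'(d'+2)\cdots(d'+2k-2)}
\leq\mathbb{E}\left(\xi^2/d'\right)^k.
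\end{equation}
The sensing matrices are independent and $4L/d'\leq2/3$, so
\begin{equation}
\frac{\mathbb{E}Z^2}{(\mathbb{E}Z)^2}\leq\mathbb{E}e^{2L\gamma^2}
\leq\mathbb{E}e^{2L\xi^2/d'}=\left(1-4L/d'\right)^{-1/2}.
\end{equation}
The Cauchy--Schwarz inequality gives
$\Pr\{Z>0\}\geq(1-4L/d')^{1/2}\geq1-8L/d$.
\end{IEEEproof}

An \emph{accuracy profile} is a finite nonempty set $\mathcal{T}\subset\mathbb{Z}$
together with a number $\delta_t\in(0,1/4]$ for each $t\in\mathcal{T}$. It requests
relative error $\delta_t$ on $\mathcal{K}_t=\mathcal{K}(4^t,4^{t+1})$. We write
$H=\sum_{t\in\mathcal{T}}1/\delta_t$.

\begin{theorem}[\textit{Gaussian Designs}]
\label{thm:gauss}
Fix an accuracy profile and a Gaussian design with $N$ samples. With probability at
least $1-47N/(dH)$, there is a $t\in\mathcal{T}$ such that $\mathcal{K}_t$ contains
$\delta_t$-twins. In particular, for $D\geq32$ and $0<\delta\leq1/4$,
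\begin{equation}
\label{eq:gauss}
\Pr\left\{\mathcal{K}(1,D)\text{ contains no $\delta$-twins}\right\}
\leq\frac{100\,\delta N}{d\log D}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By independence, we may condition on the thresholds. Put
\begin{equation}
N_t=\sum_{j,\ell}\Pr\left\{4^t\leq|\tau_j^{(\ell)}|/|\xi|\leq4^{t+1}\right\}.
\end{equation}
Since $\sum_tN_t\leq N$, some $t\in\mathcal{T}$ has $\delta_tN_t\leq N/H$. Fix this
$t$, and let $\epsilon=4\delta_t\leq1$.

For nonzero $\tau$ and $\xi$, the event in \eqref{eq:load} holds exactly when $R$
lies between $(1+\epsilon)^{-1}|\tau/\xi|$ and $|\tau/\xi|$. This interval has
measure $\log(1+\epsilon)\leq\epsilon$ with respect to $\mathrm{d}R/R$. It meets
$[4^t,2\cdot4^t]$ only if $4^t\leq|\tau/\xi|\leq4^{t+1}$. By Fubini's theorem,
\begin{equation}
\int_{4^t}^{2\cdot4^t}L(R,\epsilon)\,\frac{\mathrm{d}R}{R}\leq\epsilon N_t\leq\frac{4N}{H}.
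\end{equation}
So some $R\in[4^t,2\cdot4^t]$, depending only on the thresholds, has
$L(R,\epsilon)\leq4N/(H\log2)$. Apply Lemma~\ref{lem:second} at this $R$. Both $\mbX$
and $(1+\epsilon)\mbX$ lie in $\mathcal{K}_t$, and $32/\log2<47$, which proves the
first claim. For \eqref{eq:gauss}, take $\delta_t=\delta$ for
$0\leq t<\lfloor\log_4D\rfloor$, and use $\lfloor\log_4D\rfloor\geq0.48\log D$.
\end{IEEEproof}

\subsection{Uniform Reconstruction Guarantee}
\label{sec3_3}
The two upper bounds are assembled from standard tools, and we make no claim about
the running time of their decoders. We use two results of Cand\`es and Plan
\cite[Theorem~2.3 and Lemma~3.1]{candesplan}. First, if $\mathcal{J}$ indexes at
least $Cd$ independent standard Gaussian matrices, then with probability at least
$1-Ce^{-c|\mathcal{J}|}$,
\begin{equation}
\label{eq:rip}
\frac12\fro{\mbZ}^2\leq\frac{1}{|\mathcal{J}|}\sum_{j\in\mathcal{J}}\ip{\mbA_j}{\mbZ}^2
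\leq\frac32\fro{\mbZ}^2\quad\text{whenever }\operatorname{rank}(\mbZ)\leq2r.
\end{equation}
Second, for $0<\eta\leq1$, the matrices of unit Frobenius norm and rank at most $s$
have an $\eta$-net of size at most $(9/\eta)^{(n_1+n_2+1)s}$.

The design below uses one uniform quantizer for each scale. Its analysis discards
the saturated measurements, as in \cite{laska}.

\begin{proposition}
\label{prop:uniform}
For every accuracy profile, there is a Gaussian design with $n\leq Cd$ sensing
matrices and $m\leq CH$ thresholds for each, such that the following holds with
probability at least $0.99$. If $t\in\mathcal{T}$, $\mbX\in\mathcal{K}_t$, and
$\mbX'$ is any matrix of rank at most $r$ with the same samples as $\mbX$, then
$\fro{\mbX'-\mbX}\leq\delta_t\fro{\mbX}$.
\end{proposition}
\begin{IEEEproof}
The set $[n]$ has at most $(e/\alpha)^{\alpha n}$ subsets of size
$n-\lfloor\alpha n\rfloor$. Choose an absolute constant $\alpha\in(0,1/2)$ small
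enough, and then $n=\lceil Cd\rceil$ with $C$ large enough. By a union bound, with
probability at least $0.99$, \eqref{eq:rip} holds for all these subsets and for
$[n]$. Put $B=\sqrt{3/(2\alpha)}$ and $\Delta_t=\delta_t4^t/2$. Give every sensing
matrix the thresholds
\begin{equation}
k\Delta_t,\qquad t\in\mathcal{T},\quad k\in\mathbb{Z},\quad|k|\leq\lceil8B/\delta_t\rceil+1.
\end{equation}
There are at most $CH$ of them.

Let $\mbX\in\mathcal{K}_t$. By the upper bound in \eqref{eq:rip}, at most $\alpha n$
indices have $|\ip{\mbA_j}{\mbX}|>B\fro{\mbX}$. Since
$B\fro{\mbX}\leq8B\Delta_t/\delta_t$, every other measurement lies in an interval
$[k\Delta_t,(k+1)\Delta_t)$ whose endpoints are both thresholds. The corresponding
measurement of $\mbX'$ lies in the same interval. Applying the lower bound in
\eqref{eq:rip} to $n-\lfloor\alpha n\rfloor$ of these indices gives
$\fro{\mbX'-\mbX}\leq\sqrt2\,\Delta_t\leq\delta_t\fro{\mbX}$.
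\end{IEEEproof}

By Theorem~\ref{thm:gauss} and Proposition~\ref{prop:uniform}, the least number of
samples with which a Gaussian design meets a given profile uniformly, with
probability at least $1/2$, is
\begin{equation}
\Theta\left(\sum_{t\in\mathcal{T}}\frac{d}{\delta_t}\right).
\end{equation}
In other words, the costs of the separate scales add up. Taking $\delta_t=\delta$
for $0\leq t<\lceil\log_4D\rceil$ gives uniform $\delta$-accuracy on
$\mathcal{K}(1,D)$ from $O(d\log(D)/\delta)$ samples.

\subsection{Nonuniform Reconstruction Guarantee}
\label{sec3_4}
For a fixed signal, the direction and the magnitude can be paid for separately. The
first step of the following proof is the local entropy argument used for learning
halfspaces \cite{bshouty}, and the last step is the cell count of
\cite{jacques,chenyuan}.

\begin{proposition}
\label{prop:fixed}
Let $D\geq32$ and $0<\delta\leq1/4$. There are a Gaussian design, with unequal $m_j$
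and $N\leq C(d+\log D)/\delta$, and a decoder that is $\delta$-accurate at each fixed
$\mbX\in\mathcal{K}(1,D)$ with probability at least $0.9$. Conversely, every random
design that admits such a decoder has $N\geq c(d+\log D)/\delta$.
\end{proposition}
\begin{IEEEproof}
\emph{Direction.} Let $\mbU=\mbX/\fro{\mbX}$, let $K\geq100\pi$ be a large absolute
constant, and put $\theta=10^{-4}\delta/K$. Take $n_0=\lceil d/\theta\rceil$ sensing
matrices, each with the single threshold $0$. Let $\mathcal{M}$ be a maximal
$\theta$-separated set of unit-norm matrices of rank at most $r$. Let
$\widehat{\mbU}\in\mathcal{M}$ disagree with the fewest of these $n_0$ samples.

A unit-norm matrix $\mbV$ disagrees with each sample independently with probability
$\pi^{-1}\arccos\ip{\mbU}{\mbV}$, which lies between $\fro{\mbU-\mbV}/\pi$ and
$\fro{\mbU-\mbV}/2$. By Markov's inequality, a point of $\mathcal{M}$ nearest to
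$\mbU$ has at most $50n_0\theta$ disagreements with probability at least $0.99$. By
the Chernoff bound, a point at distance at least $2^iK\theta$ from $\mbU$, where
$i\geq0$, has this few with probability at most $\exp(-2^iKd/(8\pi))$.

The differences $\mbV-\mbU$, $\mbV\in\mathcal{M}$, have rank at most $2r$. For
$\rho\geq\theta$, combine the net above, for $s=2r$ and $\eta=\theta/(6\rho)$, with a
grid of radii of spacing $\theta/6$. This covers the differences of norm at most
$\rho$ by $(54\rho/\theta)^{7d}$ balls of radius $\theta/3$, each containing at most
one of them. Hence
\begin{equation}
\Pr\left\{\fro{\widehat{\mbU}-\mbU}>K\theta\right\}
\leq0.01+\sum_{i\geq0}\left[(108\cdot2^iK)^7e^{-2^iK/(8\pi)}\right]^d\leq0.02
\end{equation}
when $K$ is large enough.

\emph{Magnitude.} Take one more sensing matrix $\mbA_0$, with the thresholds
$\pm(1+\delta/8)^k/100$ for $k=0,1,\ldots$, stopping once their modulus reaches
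$4D$. There are $O(\log(D)/\delta)$ of them. Put $g=\ip{\mbA_0}{\mbU}$ and
$\widehat g=\ip{\mbA_0}{\widehat{\mbU}}$. The matrix $\mbA_0$ is independent of
$\widehat{\mbU}$, while $\Pr\{|\xi|<1/50\}<0.016$ and $\Pr\{|\xi|>3\}<0.003$. So with
probability at least $0.95$,
\begin{equation}
\fro{\widehat{\mbU}-\mbU}\leq10^{-4}\delta,\qquad
1/50\leq|g|\leq3,\qquad|\widehat g-g|\leq3\cdot10^{-4}\delta.
\end{equation}
On this event, $y=\ip{\mbA_0}{\mbX}=g\fro{\mbX}$ has modulus in $[1/50,3D]$. The
samples thus provide $\widehat y$ with $|\widehat y/y-1|\leq\delta/8$. As
$|\widehat g/g-1|\leq0.015\,\delta$, the ratio $\widehat y/\widehat g$ approximates
$\fro{\mbX}$ to relative error $\delta/4$. Therefore
$\widehat{\mbX}=(\widehat y/\widehat g)\widehat{\mbU}$ is $\delta$-accurate.

\emph{Converse.} By averaging, for any distribution on $\mathcal{K}(1,D)$, some fixed
design and decoder are accurate on a set of probability at least $0.9$. First take
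the uniform distribution on a maximal geometric progression of ratio $1+4\delta$
along one ray, starting at norm $1$. It has at least $\log(D)/(4\delta)>3$ points. By
\eqref{eq:gap}, each output is accurate at no more than one of them, and a ray
produces at most $N+1$ sample vectors. Thus $N+1\geq0.9\log(D)/(4\delta)$, and so
$N\geq c\log(D)/\delta$.

Next take the uniform distribution on
$\{\mbx\in\mathbb{R}^d\mid1\leq\|\mbx\|_2\leq2\}$. Each output is accurate on a set of
probability at most $(2\delta)^d/(2^d-1)\leq2\delta^d$. The $N$ hyperplanes must
therefore create at least $0.45\,\delta^{-d}$ open cells. If $N<d$, they create at
most $2^{d-1}$, which is too few. If $N\geq d$, they create at most $(eN/d)^d$, which
gives $N\geq0.45\,d/(e\delta)$.
\end{IEEEproof}

For Gaussian designs, the uniform and nonuniform sample sizes thus differ by a
factor of order $\min\{d,\log D\}$. By the third bound in \eqref{eq:main}, the same
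is true of arbitrary designs when $\delta$ is fixed.

\section{Example: Gaussian Dithers}
\label{sec4}
We now return to the thresholds of \cite{yeganegi}, which are drawn from a single
normal distribution. Lemma~\ref{lem:second} quantifies the loss caused by a mismatch
between their scale and that of the signal.

\begin{corollary}
\label{cor:dither}
Consider a Gaussian design with $m$ thresholds for each of its $n$ matrices, all
distributed as $\mathcal{N}(0,\sigma^2)$. Fix $R>0$, and put
\begin{equation}
\epsilon=\frac{d}{12\,mn}\left(\frac R\sigma+\frac\sigma R\right).
\end{equation}
With probability at least $1/2$, some matrix $\mbX$ of rank at most $r$ and norm $R$
has the same samples as $(1+\epsilon)\mbX$.
\end{corollary}
\begin{IEEEproof}
Let $u=R/\sigma$. The event in \eqref{eq:load} says that $|\tau|/(\sigma|\xi|)$ lies
in $[u,(1+\epsilon)u]$. This ratio has the decreasing density $2/(\pi(1+s^2))$ on
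$s>0$. Averaging over the thresholds gives
\begin{equation}
\mathbb{E}L(R,\epsilon)\leq mn\,\frac{2\epsilon u}{\pi(1+u^2)}=\frac{d}{6\pi}.
\end{equation}
By Lemma~\ref{lem:second}, the conclusion fails with probability at most
$8/(6\pi)<1/2$.
\end{IEEEproof}

In the setting of \cite[Proposition~1]{yeganegi}, where $\sigma=m=1$, the two
matrices are at distance at least $dR^2/(12n)$. The norm constraint in that
proposition therefore cannot be dropped, whichever algorithm is used.

\section{Summary}
\label{sec5}
For $D\geq32$ and $\delta\leq1/4$, uniform reconstruction of rank-$r$ matrices with
norm in $[1,D]$ to relative error $\delta$ takes
$\Theta(r(n_1+n_2)\log(D)/\delta)$ one-bit samples under the best Gaussian design,
even when only the norm is unknown. A fixed matrix takes only
$\Theta((r(n_1+n_2)+\log D)/\delta)$ samples. Other non-adaptive designs can reduce
the uniform sample size by at most a factor $O(\log(2d))$. Whether they can reduce
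it by more than a constant when $d$, $D$ and $1/\delta$ are all large remains open.

\end{document}
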